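\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\title{Sharp Localization Bounds for Seeded PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seeded PageRank vector is localized when a small fraction of its entries approximates it in the 1-norm. Gleich, Kloster, and Nassar bounded the number of entries needed when the $k$th largest degree of the graph is at most $\max\{dk^{-p},\delta\}$. We improve their bound and show that, for fixed $p$, $\delta\ge2$ and damping factor $\alpha$, the new bound is optimal up to a constant factor at all sufficiently small errors $\eps$. The exponent of $1/\eps$ drops from $\delta/(1-\alpha)$ to $\ln\delta/\ln(1/\alpha)$. It is smaller still for undirected graphs, where the dependence on $1/\eps$ is logarithmic if $\delta=2$. For $p<1$ and fixed $\eps\le\alpha^2$ we also find the optimal exponent of $d$. This proves localization for $n$-node power-law graphs with $p<1$ and $d=\Theta(n^p)$, where the earlier bound is trivial. More generally, for an arbitrary sequence of upper bounds (each at least 2) on the sorted degrees, we determine the worst-case number of entries up to an absolute constant factor and a rescaling of $\eps$ that depends only on $\alpha$.
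\end{abstract}

\section{Introduction}\label{sec:intro}

Seeded, or personalized, PageRank~\cite{page} scores the nodes of a graph by where a short random walk from one node ends. It depends on three things:
\begin{enumerate}
\item a simple graph on $n$ nodes, with transition matrix $P_{j,i}=1/\deg(i)$ for each edge $(i,j)$, where degree means out-degree and is assumed positive;
\item a damping factor $\alpha\in(0,1)$; and
\item a seed $s$, with indicator vector $\ve_s$.
\end{enumerate}
The vector $\vx$ of scores solves
\[ (\mI-\alpha\mP)\vx=(1-\alpha)\ve_s. \]
Equivalently, $\vx$ is the distribution of a random walk from $s$ after an independent number $L$ of steps, where $\Pr(L\ge t)=\alpha^t$.

We ask how many non-zeros a vector $\vy$ must have to achieve $\|\vx-\vy\|_1\le\eps$. Gleich, Kloster, and Nassar~\cite{gkn} showed that the degrees alone can force this number to be small. If the $k$th largest degree is at most $\max\{dk^{-p},\delta\}$, then the Gauss-Southwell method finds such a vector with at most
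\begin{equation}\label{eq:old}
1+d+\tfrac1\beta\, C_p\,(\alpha^2/\eps)^{\beta/(1-\alpha)}
\end{equation}
non-zeros. Here $\beta=\delta$ for directed graphs and $\beta=\delta-1$ for undirected graphs. The factor $C_p$ has order $d^{1/p}$, $d\ln d$, or $d$ according as $p<1$, $p=1$, or $p>1$. Their experiments show much more localization than \eqref{eq:old} predicts, and they propose extending the theory to other degree sequences.

We find the correct worst-case order of growth. In simplified form, our main result (Theorem~\ref{thm:main}) says the following for fixed $\alpha$, $\delta\ge2$ and $p<1$. There is a crossover accuracy $\eta$ of order $(\ln d)^{-\ln\alpha/\ln(1-p)}$ such that, for $\eps\le\alpha^2$, the same method returns
\begin{equation}\label{eq:new}
O\big(d^{(1-(1-p)^r)/p}\big)\ \text{ if }\eps>\eta,
\qquad\qquad
O\big(d^{1/p}(\eta/\eps)^{\kappa}\big)\ \text{ if }\eps\le\eta
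\end{equation}
non-zeros. Here $\alpha^{r+1}\le\eps<\alpha^r$, and $\kappa\le\ln\beta/\ln(1/\alpha)$ is explicit. When $\beta=1$ the power of $\eta/\eps$ is replaced by $1+\ln(\eta/\eps)$. Apart from the trivial cap $n$, no choice of $\vy$ can do better in the worst case by more than a constant factor. In the first range this lower bound requires $\eps/\alpha^r$ to stay away from 1.

\subsection{Differences from the bound of Gleich, Kloster, and Nassar}
Our upper bound concerns the same algorithm as \eqref{eq:old} and needs no further hypothesis on the graph. It lowers the exponent of $1/\eps$ from linear to at most logarithmic in $\beta$, for every $p$. For $p<1$ it also lowers the dependence on $d$. The second change matters for power-law graphs, where $d^{1/p}$ has order $n$. There \eqref{eq:old} gives nothing, while \eqref{eq:new} gives $O(n^{1-(1-p)^r})$ for each fixed $\eps$.

\subsection{Summary of new and improved results}
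First, we give lower bounds (Section~\ref{sec:negative}). For any sequence of degree bounds, each at least 2, we construct a graph that respects them and spreads PageRank about as widely as they allow.

Second, we prove matching upper bounds (Section~\ref{sec:localization}). Theorem~\ref{thm:main} treats the rank-skewed sequences of~\cite{gkn}. Theorem~\ref{thm:upper} treats arbitrary sequences, has explicit constants, and matches the lower bound after a rescaling of $\eps$.

Third, we obtain a necessary and sufficient condition for such degree bounds to force localization (Corollary~\ref{cor:iff}).

\section{Related work}

The bound \eqref{eq:old} refines earlier results for PageRank~\cite{nkg} and for the matrix exponential~\cite{gk}. Its proof counts all the non-zeros of the Gauss-Southwell residual. We instead compare the residual with a fixed set of nodes. The update itself is the usual PageRank push~\cite{jw,berkhin}.

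The closest later result that we know is due to Weare and Webber~\cite[Lemma 3.2]{ww}. If each column of $\mP$ has at most $d\ge2$ non-zeros, they show that the entries of $\vx$ from the $i$th largest onward sum to at most $\alpha^{-1}i^{-\log_d(1/\alpha)}$. This gives the exponent $\ln d/\ln(1/\alpha)$ for $1/\eps$, so our directed upper bound in the case $d=\delta$ is theirs. We also use their argument of truncating to a ball around the seed. Our exponent depends on $\delta$ instead of the maximum degree, and for undirected graphs it is strictly smaller than theirs even when $d=\delta$. Most of the new work lies in the undirected upper bound and in the lower bounds.

Andersen, Chung, and Lang~\cite{acl} obtain sparse approximations on all undirected graphs under a weaker, degree-normalized error. Recent algorithms~\cite{wy,cwy} address that error measure as well. For the 1-norm, some restriction on the graph is needed. Complete bipartite graphs require $\Omega(n)$ non-zeros~\cite{gkn}, and Yang et al.~\cite{yang} prove an $\Omega(n)$ query lower bound on unrestricted graphs.

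Three of our ingredients are classical. The breadth-first, or greedy, tree of a degree sequence is extremal in many problems; see, for example,~\cite{bl}. The number $\lambda(\Delta)$ below is a value of the first-passage generating function of a biased walk on the integers. Lemma~\ref{lem:tail} compares the mass of a set with the masses of a smaller and a larger set, in the spirit of Lov\'asz and Simonovits~\cite{ls} and of~\cite{acl}.

\section{Our class of degree sequences}\label{sec:class}

\begin{definition}[Degree profile]
A \emph{profile} is a sequence of integers $D_1\ge D_2\ge\cdots\ge2$. A graph \emph{obeys} the profile if its $k$th largest degree is at most $D_k$ for all $k\le n$. For integers $d\ge\delta\ge2$ and real $p>0$, the \emph{$(d,\delta,p)$--rank-skewed profile} is $D_k=\max\{\lfloor dk^{-p}\rfloor,\delta\}$.
\end{definition}

Only upper bounds on the degrees are imposed. In~\cite{gkn}, $\delta$ is introduced as the minimum degree, but the authors note that their proofs also apply when it merely bounds the minimum degree from above. Our lower bounds refer to this larger class. The case $\delta=1$ is covered by our upper bounds with $\delta=2$, and we make no claim of optimality for it.

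Put $\sigma=0$ for the class of directed graphs and $\sigma=1$ for its subclass of undirected graphs. Given a class, a profile and $n\ge3$, define
\[
N_n(\eps)=\max_{G,\,s}\ \min\{\,|\mathrm{supp}(\vy)| : \|\vx-\vy\|_1\le\eps\,\},
\]
where $G$ ranges over the $n$-node graphs in the class that obey the profile. We describe $N_n$ using two sequences.

\paragraph{The sizes.} Let
\begin{equation}\label{eq:b}
b_0=1,\qquad b_{r+1}=1+\sigma+\sum_{k=1}^{b_r}(D_k-\sigma),\qquad \Delta_r=D_{b_r}.
\end{equation}
The \emph{greedy tree} has nodes $1,2,\dots$ in breadth-first order. Node 1 has $D_1$ children, and each node $k\ge2$ has $D_k-\sigma$ children. Thus $b_r$ is the number of nodes in levels $0,\dots,r$.

\paragraph{The accuracies.} For $\Delta\ge2$ let $\lambda(\Delta)$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:lambda}
\lambda=\alpha\Big(1-\frac{\sigma(1-\lambda^2)}{\Delta}\Big).
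\end{equation}
Explicitly, $\lambda(\Delta)=\alpha$ if $\sigma=0$, and $\lambda(\Delta)=\big(\Delta-\sqrt{\Delta^2-4\alpha^2(\Delta-1)}\big)/(2\alpha)$ if $\sigma=1$. By \eqref{eq:lambda}, $\lambda(\Delta)$ is nondecreasing in $\Delta$ and
\begin{equation}\label{eq:lrange}
\alpha/2\le\alpha(1-1/\Delta)\le\lambda(\Delta)\le\alpha.
\end{equation}
Write $\lambda_i=\lambda(\Delta_i)$, which is nonincreasing in $i$, and set
\[
\eps_1=\alpha^2,\qquad \eps_r=\alpha^2\lambda_0\lambda_1\cdots\lambda_{r-2}\quad(r\ge2).
\]
For directed graphs, $\eps_r=\alpha^{r+1}$.

\section{Negative results for strong localization}\label{sec:negative}

Our first result says that every profile admits a graph that needs about $b_r$ entries at accuracy about $\eps_r$.

\begin{theorem}\label{thm:lower}
For either class, every profile, every $n\ge3$ and every $r\ge1$,
\[
N_n\Big(\frac{(1-\alpha)^2}{192}\,\eps_r\Big)\ \ge\ \frac{\min\{n,b_r\}}{64}.
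\]
\end{theorem}

The greedy tree is the natural candidate for this graph. However, the branches at its root can have very different sizes, and the walk enters them with equal probability. We prune each branch to a symmetric tree and rewire the top of the graph so that the branches receive mass in proportion to their sizes.

For a rank-skewed profile with $p<1$, a constant factor in $\eps$ can change the exponent of $d$. The next result avoids losing that factor.

\begin{proposition}\label{prop:coarse}
Let $0<p<1$ and $0<\xi<1$. There is $c=c(\alpha,p,\xi)>0$ such that, for either class, every $(d,\delta,p)$--rank-skewed profile, every $n\ge3$ and every $r\ge1$,
\[
N_n\big((1-\xi)\alpha^r\big)\ge c\min\{n,w_r\},\qquad\text{where}\quad w_r=d^{(1-(1-p)^r)/p}.
\]
\end{proposition}

Both results are proved in Appendix~\ref{sec:app}, using strongly connected graphs. Whenever $p<1$ we write $q=1-p$, so that $w_0=1$ and $w_{r+1}=dw_r^q$.

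\section{Localization in Personalized PageRank}\label{sec:localization}

As in~\cite{gkn}, we start Gauss-Southwell from $\vx^{(0)}=(1-\alpha)(\mI+\alpha\mP)\ve_s$. We stop at the first iterate $\vx_\eps$ with $\|\vx-\vx_\eps\|_1<\eps$. This condition can be read off the residual.

For a rank-skewed profile, put
\[
\beta=\delta-\sigma,\qquad
\kappa=\frac{\ln\beta}{\ln(1/\lambda(\delta))},\qquad
V=\begin{cases}d^{1/p}&p<1,\\ d\ln d&p=1,\\ d&p>1.\end{cases}
\]
Let $\rho=2$ if $p\ge1$. If $p<1$, let $\rho$ be the least integer $\rho\ge2$ with $d^{q^\rho}\le2$. Set $\eta=\alpha^\rho$. The constants in $O$, $\Omega$ and $\asymp$ depend only on $\alpha,\delta,p$ unless we say otherwise. Thus $V\asymp C_p$, and $\eta\asymp(\ln d)^{-\ln\alpha/\ln q}$ when $p<1$.

\begin{theorem}\label{thm:main}
Fix either class and a $(d,\delta,p)$--rank-skewed profile. For $0<\eps\le\alpha^2$ let
\[
W=\begin{cases}
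V\,(\eta/\eps)^\kappa&\text{if }\eps\le\eta\text{ and }\beta\ge2,\\
V\,\big(1+\ln(\eta/\eps)\big)&\text{if }\eps\le\eta\text{ and }\beta=1,\\
d^{(1-(1-p)^r)/p}&\text{if }\eps>\eta\text{ and }\alpha^{r+1}\le\eps<\alpha^r.
\end{cases}
\]
(The last case occurs only for $p<1$.) For every graph in the class that obeys the profile, and every seed, $\vx_\eps$ has $O(W)$ non-zeros. Moreover,
\[ N_n(\eps)\asymp\min\{n,W\}\qquad\text{for all }n\ge3 \]
in each of the following cases:
\begin{enumerate}
\item[(a)] $p\ge1$ and $\eps\le\alpha^3(1-\alpha)^2/384$;
\item[(b)] $p<1$ and $\eps\le\eta$;
\item[(c)] $p<1$, $\eps>\eta$ and $\alpha^{r+1}\le\eps\le(1-\xi)\alpha^r$, where the constant in the lower bound also depends on $\xi>0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:lrange}, $\kappa\le(\ln\beta)/(1-\alpha)$, compared with $\beta/(1-\alpha)$ in \eqref{eq:old}.

\paragraph{A bound for every profile.} Theorem~\ref{thm:main} rests on the following counterpart of Theorem~\ref{thm:lower}.

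\begin{theorem}\label{thm:upper}
Fix either class, any profile, and $r\ge1$. For every graph in the class that obeys the profile, and every seed, some set of at most $3b_r$ nodes carries all but at most $\eps_r$ of the mass of $\vx$. Hence
\[ N_n(\eps_r)\le\min\{n,3b_r\}. \]
If $\eps\ge\eps_r/(1-\alpha)$, then $\vx_\eps$ has at most $8b_r/(1-\alpha)$ non-zeros.
\end{theorem}

Suppose that $\alpha$ is fixed and a profile is given for each $n$. We say that these profiles \emph{force localization} if $N_n(\eps)=o(n)$ for every fixed $\eps>0$.

\begin{corollary}\label{cor:iff}
In either class, the profiles force localization if and only if $b_r=o(n)$ for every fixed $r$. For rank-skewed profiles with fixed $p,\delta$ and $d=d(n)$, this condition is equivalent to
\[
d\le n^{p+o(1)}\ \text{ if }p<1,\qquad d\ln d=o(n)\ \text{ if }p=1,\qquad d=o(n)\ \text{ if }p>1.
\]
\end{corollary}

The sufficient condition stated in~\cite{gkn} is $d=o(n^{\min\{p,1\}})$. For $p<1$ the corollary extends it past the power-law scale $d\asymp n^p$. For $p=1$ it shows that, in our class, the logarithm in $C_1$ has to be kept in the condition.

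The rest of this section proves these three statements.

\subsection{Deriving the bound}

For a set $S$ of nodes and a vector $\vy$, write $\vy(S)=\sum_{v\in S}y_v$. Let $T(S)=\vx(S^c)$ be the PageRank mass outside $S$. Let $\tau\ge0$ be the first time the walk is outside $S$, and define
\[ \phi(v)=\Ex_v[\alpha^\tau],\qquad E(S)=\phi(s)=\Pr(L\ge\tau), \]
with $\alpha^\infty=0$. The walk can end outside $S$ only if $L\ge\tau$. It does end outside $S$ if $L=\tau$, an event of probability $(1-\alpha)E(S)$. Therefore
\begin{equation}\label{eq:TE}
T(S)\le E(S)\le T(S)/(1-\alpha).
\end{equation}

\paragraph{The Gauss-Southwell iteration.}
The residual is $\vr^{(t)}=(1-\alpha)\ve_s-(\mI-\alpha\mP)\vx^{(t)}$, and $\vr^{(0)}=(1-\alpha)\alpha^2\mP^2\ve_s$. Step $t$ selects a node $j$ with the largest residual entry $m_t$ and sets
\[
\vx^{(t+1)}=\vx^{(t)}+m_t\ve_j,\qquad \vr^{(t+1)}=\vr^{(t)}-m_t\ve_j+\alpha m_t\mP\ve_j.
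\]
Both vectors stay nonnegative, and the residual never vanishes. Since $\vx-\vx^{(t)}=(\mI-\alpha\mP)^{-1}\vr^{(t)}$, the error $\err_t=\|\vx-\vx^{(t)}\|_1$ satisfies
\[ \err_t=\|\vr^{(t)}\|_1/(1-\alpha),\qquad \err_{t+1}=\err_t-m_t. \]
It tends to zero because $m_t\ge(1-\alpha)\err_t/n$. The next lemma reduces our task to finding a small set $S$ with small $E(S)$.

\begin{lemma}\label{lem:gs}
If $E(S)\le\eps$, then $\vx_\eps$ has at most $2+\deg(s)+|S|+|S|/(1-\alpha)$ non-zeros.
\end{lemma}

\begin{proof}
We have $0\le\phi\le1$, with $\phi=1$ outside $S$ and $\phi=\alpha\mP^T\phi$ on $S$. So $(\mI-\alpha\mP^T)\phi$ vanishes on $S$ and is at least $1-\alpha$ elsewhere. It follows that
\[
\vr^{(t)}(S^c)\le\phi^T\vr^{(t)}\le(1-\alpha)\big(E(S)-\vx^{(t)}(S^c)\big).
\]
Adding $\vr^{(t)}(S)\le|S|m_t$ and dividing by $1-\alpha$ gives
\begin{equation}\label{eq:key}
\err_t\le E(S)-\vx^{(t)}(S^c)+\frac{|S|\,m_t}{1-\alpha}.
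\end{equation}
Suppose that the method has made $K=\lfloor|S|/(1-\alpha)\rfloor+1$ steps at nodes outside $S$. Let $t$ be the one of these steps with the smallest $m_t$. Each of them that precedes $t$ contributes at least $m_t$ to $\vx^{(t)}(S^c)$. Each of the others, including $t$, lowers the error by at least $m_t$ from time $t$ on. By \eqref{eq:key}, the error after the $K$th such step is at most
\[ E(S)-Km_t+|S|m_t/(1-\alpha)<\eps. \]
So at most $K$ nodes outside $S$ are updated. The initial vector has at most $1+\deg(s)$ non-zeros, and the lemma follows.
\end{proof}

\subsection{Using the degree sequence}\label{sec:directed}

We prove the first claim of Theorem~\ref{thm:upper} for $\sigma=0$. Let $B_r$ be the set of nodes reachable from $s$ in at most $r$ steps. Then $|B_{r+1}|\le1+\sum_{v\in B_r}\deg(v)$, and leaving $B_r$ takes at least $r+1$ steps. By induction and \eqref{eq:b},
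\begin{equation}\label{eq:ball}
|B_r|\le b_r,\qquad T(B_r)\le E(B_r)\le\alpha^{r+1}=\eps_r\qquad(\sigma=0).
\end{equation}

\subsection{The undirected case}

Let $\sigma=1$. The walk can now step back toward the seed, but nodes of large degree weaken this effect, and they can lie anywhere in the graph. We therefore add them to our set in order of degree, regardless of their distance from $s$. Write $S^+$ for $S$ together with all its neighbors.

\begin{lemma}\label{lem:tail}
Let the graph be undirected, let $s\in S$, and suppose that all nodes outside $S$ have degree at most $\Delta$, where $\Delta\ge2$. Then $T(S^+)\le\lambda(\Delta)\,T(S)$.
\end{lemma}

\begin{proof}
Let $T_j$ be the mass of $\vx$ at distance more than $j$ from $S$. Fix $j\ge1$ and sum the equations $x_v=\alpha(\mP\vx)_v$ over the nodes at distance more than $j$. Nodes at distance less than $j$ send nothing to this set. A node at distance $j$ or $j+1$ has a neighbor at distance at most $j$, so it sends at most a fraction $1-1/\Delta$ of its mass. Hence
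\[
T_j\le\alpha\big[(1-\tfrac1\Delta)(T_{j-1}-T_{j+1})+T_{j+1}\big]
=\alpha(1-\tfrac1\Delta)T_{j-1}+\tfrac\alpha\Delta T_{j+1}.
\]
Write $\lambda=\lambda(\Delta)$. If $T_{j+1}\le\lambda T_j$, then this inequality and \eqref{eq:lambda} give
\[ T_j\le\frac{\alpha(1-1/\Delta)}{1-\alpha\lambda/\Delta}\,T_{j-1}=\lambda T_{j-1}. \]
Since $T_j=0$ for large $j$, downward induction yields $T_1\le\lambda T_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\sigma=0$ the required set is $B_r$. For $\sigma=1$ define
\[ H_i=\{v:\deg(v)>\Delta_i\},\qquad S_0=\{s\},\qquad S_{i+1}=S_i^+\cup H_i. \]
The sets $H_i$ increase with $i$, and $H_0$ is empty. So $S_1=B_1$ and $T(S_1)\le\alpha^2$. For $i\ge1$ we have $S_i\supseteq H_{i-1}$, and Lemma~\ref{lem:tail} gives $T(S_{i+1})\le\lambda_{i-1}T(S_i)$. Thus $T(S_r)\le\eps_r$.

We show $|S_i|\le3b_i$ by induction, the case $i=0$ being clear. Let $h_i$ be the number of indices $k$ with $D_k>\Delta_i$. Then $|H_i|\le h_i<b_i$. Put $Q=\{s\}\cup H_i$. Each node of $S_{i+1}\setminus Q$ entered as a neighbor of a node that entered strictly earlier. Choose one such node, which lies in $S_i$, as its parent. A node $v\in S_i\setminus Q$ has at most $\deg(v)-1$ children, because its own parent is not among them. A node $v\in S_i\cap Q$ has at most $\deg(v)$ children. Therefore
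\[
|S_{i+1}|\le2|Q|+\sum_{v\in S_i}(\deg(v)-1)\le2+2h_i+\sum_{k\le3b_i}(D_k-1).
\]
Let $A=\sum_{k\le b_i}(D_k-1)=b_{i+1}-2$. Since $A\ge b_i(\Delta_i-1)+h_i$, we get
\[ \sum_{k\le3b_i}(D_k-1)\le A+2b_i(\Delta_i-1)\le3A-2h_i. \]
So $|S_{i+1}|\le2+3A\le3b_{i+1}$, which completes the induction.

In both classes the set $S$ we have found has $E(S)\le\eps_r/(1-\alpha)$ by \eqref{eq:TE}. As $1+\deg(s)\le b_r$, Lemma~\ref{lem:gs} bounds the number of non-zeros of $\vx_\eps$ by $1+4b_r+3b_r/(1-\alpha)\le8b_r/(1-\alpha)$.
\end{proof}

\subsection{The rank-skewed case}

It remains to evaluate $b_r$ and $\eps_r$.

\begin{lemma}\label{lem:profile}
For a rank-skewed profile and either class, the following hold uniformly in $d$, $r$ and $j\ge0$.
\begin{enumerate}
\item[(i)] If $p<1$, then $b_r\asymp w_r$ for $r\le\rho$, and $w_{\rho-1}\asymp w_\rho\asymp V$.
\item[(ii)] $b_{\rho+j}\asymp V\beta^j$ if $\beta\ge2$, and $b_{\rho+j}\asymp V(1+j)$ if $\beta=1$.
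\item[(iii)] $\eps_{\rho+j}\asymp\eta\,\lambda(\delta)^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that
\begin{equation}\label{eq:Dk}
D_k-1\ge\max\{dk^{-p}-2,\,1\}\ge dk^{-p}/3.
\end{equation}

(i) Let $z_r=d^{q^r}=w_{r+1}/w_r=dw_r^{-p}$. The definition of $\rho$ gives $z_\rho\le2$ and $z_{\rho-1}\le2^{1/q}$, so $w_{\rho-1}\asymp w_\rho\asymp d^{1/p}$. It also gives $z_{\rho-2}\ge2$. Hence $\log_2z_r\ge q^{r+2-\rho}$, and
\begin{equation}\label{eq:sumz}
\sum_{r<\rho}1/z_r=O(1).
\end{equation}
By \eqref{eq:b}, \eqref{eq:Dk} and $\sum_{k\le b}k^{-p}\le b^q/q$,
\[ db_r^q/3\le b_{r+1}\le(2+\delta)b_r+db_r^q/q. \]
In terms of $u_r=b_r/w_r$, with $u_0=1$, this reads
\[ u_r^q/3\le u_{r+1}\le(2+\delta)u_r/z_r+u_r^q/q. \]
The left inequality gives $u_r\ge3^{-1/p}$ by induction. For the upper bound let $\bar u_r=\max\{u_r,q^{-1/p}\}$. Then $u_r^q/q\le\bar u_r$, so $\bar u_{r+1}\le(1+(2+\delta)/z_r)\bar u_r$. By \eqref{eq:sumz}, $u_r=O(1)$ for $r\le\rho$.

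(ii) We have $b_\rho\asymp V$. For $p<1$ this is part (i). For $p\ge1$ it follows from $b_2\asymp\sum_{k\le d+1}(1+dk^{-p})$. Now write
\begin{equation}\label{eq:excess}
b_{r+1}=1+\sigma+\beta b_r+X(b_r),\qquad X(b)=\sum_{k\le b}(D_k-\delta).
\end{equation}
The function $X$ is nondecreasing, and $0\le X(b)\le\sum_{k\le d^{1/p}}dk^{-p}=O(V)$. This proves the claim for $\beta\ge2$, and the upper bound for $\beta=1$.

If $\beta=1$, then $\sigma=1$ and $\delta=2$, and it suffices to show $2+X(b_\rho)=\Omega(V)$. Since $b_\rho\asymp V=\Omega(d^{1/p})$, there is a constant $0<c\le6^{-1/p}$ with $b_\rho\ge cd^{1/p}$. For $k\le cd^{1/p}$ we have $dk^{-p}\ge6$, and so $D_k-2\ge dk^{-p}/2$. If $cd^{1/p}\ge1$, these terms sum to $\Omega(V)$. Otherwise $V=O(1)$.

(iii) We have $\sum_{i<\rho}1/\Delta_i=O(1)$. This is trivial for $p\ge1$. For $p<1$ it follows from \eqref{eq:sumz}, because $\Delta_i\ge db_i^{-p}/3\asymp z_i$. Since $\Delta_i\ge2$, \eqref{eq:lrange} gives $\prod_{i<\rho}\lambda_i\asymp\alpha^\rho$. By (ii), there is a constant $j_0$ such that $b_i\ge d^{1/p}$, and hence $\lambda_i=\lambda(\delta)$, for all $i\ge\rho+j_0$. Every $\lambda_i$ lies in $[\alpha/2,\alpha]$, so the boundedly many other factors change the product only by a constant factor.
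\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:profile} and the identity $\beta=\lambda(\delta)^{-\kappa}$,
\begin{equation}\label{eq:match}
\text{if }\eps\le\eta,\ j\ge0\text{ and }\eps_{\rho+j}\asymp\eps,\quad\text{then}\quad b_{\rho+j}\asymp W.
\end{equation}

\emph{Upper bound.} If $\eps\le\eta$, take the least $j\ge0$ with $\eps_{\rho+j}\le(1-\alpha)\eps$. Then $\eps_{\rho+j}\asymp\eps$, by minimality and \eqref{eq:lrange} if $j>0$, and by $\eps_\rho\asymp\eta\ge\eps$ if $j=0$. Theorem~\ref{thm:upper} and \eqref{eq:match} give $O(W)$ non-zeros.

If $\eps>\eta$, then $p<1$ and $1\le r<\rho$. Regard the graph as directed. By \eqref{eq:ball} and Lemma~\ref{lem:profile}(i), $E(B_r)\le\eps$ and $|B_r|=O(w_r)$. Since $\deg(s)\le d\le w_r$, Lemma~\ref{lem:gs} gives $O(w_r)$ non-zeros.

\emph{Lower bound.} Let $c_0=(1-\alpha)^2/192$. If $\eps\le c_0\eps_\rho$, take the largest $j\ge0$ with $\eps\le c_0\eps_{\rho+j}$. Then $\eps_{\rho+j}\asymp\eps$, so Theorem~\ref{thm:lower} and \eqref{eq:match} give $N_n(\eps)=\Omega(\min\{n,W\})$. This covers (a), because $\eps_2\ge\alpha^3/2$.

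In case (b) the range $c_0\eps_\rho<\eps\le\eta$ remains, and there $W\asymp V\asymp w_{\rho-1}$. Proposition~\ref{prop:coarse} with $r=\rho-1$ and $\xi=1-\alpha$ gives $N_n(\eps)\ge N_n(\eta)=\Omega(\min\{n,W\})$. Case (c) follows directly from Proposition~\ref{prop:coarse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Every profile has $(\alpha/2)^{r+1}\le\eps_r\le\alpha^{r+1}$. So the first claim follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. For a rank-skewed profile and fixed $r\ge2$, Lemma~\ref{lem:profile} gives $b_r\asymp V$ if $p\ge1$ and $b_r\asymp w_r$ if $p<1$, with constants that may depend on $r$. The exponent $(1-q^r)/p$ in $w_r$ increases strictly to $1/p$. Hence $w_r=o(n)$ for all $r$ exactly when $\limsup\ln d/\ln n\le p$.
\end{proof}

\section{Numerical comparison}

Table~\ref{tab:exp} evaluates the old and new exponents of $1/\eps$.

\begin{table}[h]
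\centering
\caption{The exponent $\beta/(1-\alpha)$ from \eqref{eq:old} and the optimal exponent $\kappa$. The entry ``log'' means growth like $\ln(1/\eps)$.}\label{tab:exp}
\medskip
\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{directed}&\multicolumn{2}{c}{undirected}\\
$\alpha$&$\delta$&old&new&old&new\\
\midrule
0.5&2&4&1&2&log\\
0.5&3&6&1.58&4&0.67\\
0.5&10&20&3.32&18&2.83\\
0.85&2&13.33&4.27&6.67&log\\
0.85&3&20&6.76&13.33&2.02\\
0.85&10&66.67&14.17&60&11.24\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:upper} can also be applied directly. One experiment in~\cite{gkn} uses an undirected graph with $n=10^9$, $d=31623$, $\delta=2$, $p=0.95$ and $\alpha=0.85$. At $\eps=10^{-4}$ the bound \eqref{eq:old} far exceeds $n$. For this profile $\Delta_1=2$ and $\lambda(2)<0.557$, so $\eps_{17}\le\alpha^3\lambda(2)^{15}<10^{-4}$. In \eqref{eq:excess} we have $X\le d(1+20(d^{1/19}-1))<4.91\cdot10^5$, so $3b_{17}<2.6\cdot10^7$. Thus fewer than $2.6\%$ of the entries suffice, for every seed in every undirected graph of this size that obeys the profile.

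\section{Discussion and Future Work}

The sequences $b_r$ and $\eps_r$ determine, up to constants in size and accuracy, how much localization follows from upper bounds on the degrees. Several questions remain. Our constants are not sharp as $\alpha\to1$, since Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor of order $(1-\alpha)^2$ in accuracy. Theorem~\ref{thm:main} does not assert optimality for large $\eps$ when $p\ge1$, or uniformly for $\eps>\eta$ just below a power of $\alpha$. We have counted non-zeros and have not bounded running time. Finally, our extremal graphs obey a profile without realizing it exactly. It would be useful to know how close a random graph with a prescribed degree sequence comes to the worst case.

\begin{thebibliography}{99}\small

\bibitem{acl} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.

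\bibitem{berkhin} P.~Berkhin. Bookmark-coloring algorithm for personalized PageRank computing. \emph{Internet Mathematics}, 3(1):41--62, 2007.

\bibitem{bl} T.~B{\i}y{\i}ko\u{g}lu and J.~Leydold. Graphs with given degree sequence and maximal spectral radius. arXiv:math/0605294.

\bibitem{cwy} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

\bibitem{gk} D.~F. Gleich and K.~Kloster. Sublinear column-wise actions of the matrix exponential on social networks. \emph{Internet Mathematics}, 11(4--5):352--384, 2015.

\bibitem{gkn} D.~F. Gleich, K.~Kloster, and H.~Nassar. Localization in seeded PageRank. arXiv:1509.00016.

\bibitem{jw} G.~Jeh and J.~Widom. Scaling personalized web search. In \emph{WWW}, pages 271--279, 2003.

\bibitem{ls} L.~Lov\'asz and M.~Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In \emph{FOCS}, 1990.

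\bibitem{nkg} H.~Nassar, K.~Kloster, and D.~F. Gleich. Strong localization in personalized PageRank vectors. In \emph{Algorithms and Models for the Web Graph}, pages 190--202, 2015.

\bibitem{page} L.~Page, S.~Brin, R.~Motwani, and T.~Winograd. The PageRank citation ranking: Bringing order to the web. Technical Report 1999-66, Stanford University, 1999.

\bibitem{ww} J.~Weare and R.~J. Webber. Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver. arXiv:2309.17270.

\bibitem{wy} Z.~Wei and M.~Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.

\bibitem{yang} Y.~Yang, M.~Liao, Y.~Pan, G.~Wang, and R.-H. Li. Observation norms govern the local computability of graph diffusion. arXiv:2612.08543, 2026.

\end{thebibliography}

\appendix
\section{Appendix}\label{sec:app}

Both constructions use the following observation. A graph obeys a profile if its nodes can be given distinct positive integer labels so that the node labeled $k$ has degree at most $D_k$. Nodes of degree at most 2 can take any unused labels.

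\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Pruning the greedy tree.}
Let $m=\min\{b_r,\lceil n/2\rceil\}\ge2$, and keep the first $m$ nodes of the greedy tree. The resulting tree has depth $R\le r$, and the number of children is nonincreasing in breadth-first order. For $1\le i\le R-2$, each node in level $i$ has at least $\Delta_i-\sigma$ children.

Let $v_1,\dots,v_J$ be the children of the root, in order, and let $U_j$ be the subtree rooted at $v_j$. We keep the original level numbers, so $v_j$ is in level 1. Let $a_{j,i}$ be the least number of children of a node of $U_j$ in level $i$, or $0$ if there is no such node. Prune $U_j$ from the top down so that each surviving node in level $i$ has exactly $a_{j,i}$ children. The pruned tree $U_j'$ has
\[ M_j=1+a_{j,1}+a_{j,1}a_{j,2}+\cdots \]
nodes. Put $M=\sum_jM_j$.

By the breadth-first order, a node of $U_{j+1}$ in level $i$ has at most $a_{j,i}$ children. Likewise, any node in level $i+1$ has at most $a_{J,i}$ children, so each subtree rooted in level 2 has at most $M_J$ nodes. These two facts give
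\begin{equation}\label{eq:interlace}
M_{j+1}\le|U_{j+1}|\le M_j,\qquad M_j\le|U_j|\le1+a_{j,1}M_J.
\end{equation}
In particular $1\le M_J\le M/J$. Since $a_{1,1}\le J$,
\[ m=1+|U_1|+\sum_{j\ge2}|U_j|\le2+JM_J+(M-M_J)\le1+2M. \]
Hence $M\ge(m-1)/2\ge m/4$.

\paragraph{The construction.}
For $j\le\lceil J/2\rceil$ let $k_j=\lceil JM_j/(2M)\rceil$. The sum of these integers is less than $J/2+\lceil J/2\rceil$, so it is at most $J$. By \eqref{eq:interlace}, $M_j\le(1+a_{j,1})M/J$, and therefore $k_j-1\le a_{j,1}/2$.

For each such $j$, delete $k_j-1$ of the $a_{j,1}$ identical branches below $v_j$ in $U_j'$, and call the result $U_j''$. Then $|U_j''|\ge M_j/2$. Because the $M_j$ are nonincreasing, the trees $U_j''$ contain at least $M/4$ nodes in total.

The graph consists of these trees and a seed $s$, which is joined to each $v_j$ by $k_j$ paths of length two through new nodes. It has at most $m+J\le2m-1\le n$ nodes. Bring the number up to $n$ by attaching a path to one leaf of $U_1''$. If $\sigma=0$, orient all edges away from $s$, and give each node without an outgoing edge an edge to $s$.

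The seed has degree at most $J\le D_1$. If $\sigma=1$, then $v_j$ has gained $k_j-1$ edges above and lost $k_j-1$ below. So, in both classes, each node has degree at most 2 or at most its degree in the greedy tree. The graph therefore obeys the profile.

\paragraph{The mass of a level.}
Fix a nonempty level $i$ of $U_j''$. Consider the event that the walk goes from $s$ to $v_j$ in two steps and, if $i\ge2$, then moves to a child of $v_j$ and reaches level $i$ before returning to $v_j$. Let $g_i$ be the expectation of $\alpha^\tau$ restricted to this event, where $\tau$ is the time of arrival in level $i$. We claim that
\begin{equation}\label{eq:g}
g_i\ge\frac{1-\alpha}{12}\cdot\frac{k_j}{J}\,\eps_i.
\end{equation}
If $\sigma=0$, then $g_i\ge(k_j/J)\alpha^{i+1}$, and the claim holds.

Let $\sigma=1$. Then $g_1\ge(k_j/J)\alpha^2/2$. If level 2 is nonempty, the walk moves from $v_j$ to a child with probability at least $\lceil a_{j,1}/2\rceil/(a_{j,1}+1)\ge1/3$. So $g_2\ge(k_j/J)\alpha^3/6$. This proves \eqref{eq:g} for $i\le2$.

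For $i\ge3$, start a walk in level 2 and let $Y_t$ be its level. Let $\theta$ be the first time that $Y_t\in\{1,i-1\}$. Define the increasing function $F(l)=(\lambda_1\cdots\lambda_{l-1})^{-1}$, with $F(1)=1$. If $2\le l\le i-2$, then $l\le R-2$, so the walk moves from level $l$ to level $l+1$ with probability at least $1-1/\Delta_l$. Also $F(l-1)=\lambda_{l-1}F(l)\ge\lambda_lF(l)$. By \eqref{eq:lambda},
\[
\alpha\,\Ex[F(Y_{t+1})\mid Y_t=l]\ge\alpha F(l)\Big(\frac{1-1/\Delta_l}{\lambda_l}+\frac{\lambda_l}{\Delta_l}\Big)=F(l).
\]
Thus $\alpha^t(F(Y_t)-1)$, stopped at $\theta$, is a bounded submartingale. It vanishes in level 1, so optional stopping gives
\[
\Ex[\alpha^\theta;\,Y_\theta=i-1]\ge\frac{F(2)-1}{F(i-1)}\ge(1-\alpha)\prod_{l=2}^{i-2}\lambda_l.
\]
From level $i-1$ the next step enters level $i$ with probability at least $1/2$. Hence
\[
g_i\ge g_2\cdot(1-\alpha)\prod_{l=2}^{i-2}\lambda_l\cdot\frac\alpha2
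\ge\frac{1-\alpha}{12}\cdot\frac{k_j}{J}\,\alpha^4\prod_{l=2}^{i-2}\lambda_l.
\]
Since $\alpha^2\ge\lambda_0\lambda_1$, this proves \eqref{eq:g}.

\paragraph{Counting non-zeros.}
All leaves of $U_j''$ lie in its last level, so the walks counted by $g_i$ do not enter the attached path before time $\tau$. By symmetry, their arrival point is uniform on level $i$ of $U_j''$, even given $\tau$. That level has at most $M_j$ nodes, and $\Pr(L=t)=(1-\alpha)\alpha^t$. So every node $v$ in it has
\[
x_v\ge\frac{(1-\alpha)g_i}{M_j}\ge\frac{(1-\alpha)^2\,\eps_r}{24M},
\]
where we used $k_j/J\ge M_j/(2M)$ and $\eps_i\ge\eps_r$. This holds for at least $M/4$ nodes. A vector with fewer than $M/8$ non-zeros misses more than $M/8$ of them, so its error exceeds $(1-\alpha)^2\eps_r/192$. Finally, $M/8\ge m/32\ge\min\{n,b_r\}/64$. \qed

\subsection{Proof of Proposition~\ref{prop:coarse}}

We build an undirected tree, which belongs to both classes. Choose an integer $A=A(\alpha,p,\xi)\ge2$ with
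\begin{equation}\label{eq:A}
\frac1A\Big(\frac{2}{1-2^{-p}}+\frac{\alpha}{1-\alpha}\Big)\le\frac\xi2,
\end{equation}
and let $m=\min\{n,w_r\}/\big(2A(A+2)^{1/p}\big)$. We show that at least $\xi m/2$ non-zeros are needed. The zero vector has error 1, so we may assume $m>1$. Since $w_r\le d^{1/p}$, we have
\begin{equation}\label{eq:m}
d(2Am)^{-p}\ge A+2,\qquad m\le4^{-1/p}w_r,\qquad 2A^2m\le n.
\end{equation}

\paragraph{The construction.}
Put $n_0=1$. As long as $n_i<m$, set $a_i=\lfloor d(2n_i)^{-p}\rfloor-1$ and $n_{i+1}=a_in_i$. By \eqref{eq:m},
\[ a_i\ge\max\{A,\ \tfrac12d(2n_i)^{-p}\}. \]
Thus $n_{i+1}\ge dn_i^q/4$, and induction gives $n_i\ge4^{-1/p}w_i$. The first index $R$ with $n_R\ge m$ therefore satisfies $1\le R\le r$. Lower $a_{R-1}$ to $\max\{A,\lceil m/n_{R-1}\rceil\}$ and recompute $n_R$, so that $m\le n_R\le Am$. Put $a_R=A$.

Take the tree rooted at $s$ in which each node in level $i\le R$ has $a_i$ children. Levels $0,\dots,i$ contain at most $2n_i$ nodes. The degrees in level $i\le R$ are at most $a_i+1\le d(2n_i)^{-p}$, where the case $i=R$ uses \eqref{eq:m}. The breadth-first labels now show that the tree obeys the profile. It has at most $2An_R\le n$ nodes, and we attach a path to a leaf to make the number exactly $n$.

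\paragraph{Counting non-zeros.}
For $i<R$ we have $n_i\le2^{-(R-1-i)}m$, and so $a_i\ge\frac A2\,2^{p(R-1-i)}$. This includes $i=R-1$, where $a_i\ge A$. Hence the walk is at a given node of level $R$ at time $R$ with probability at least
\[
\prod_{i<R}\frac1{a_i+1}\ge\frac1{n_R}\Big(1-\sum_{i<R}\frac1{a_i}\Big)\ge\frac1{n_R}\Big(1-\frac{2}{A(1-2^{-p})}\Big).
\]
Given $L\ge R$, the expected number of further steps is $\alpha/(1-\alpha)$. Each of them leaves the subtree rooted at that node with probability at most $1/A$. By \eqref{eq:A}, each of the $n_R$ disjoint subtrees rooted in level $R$ has PageRank mass at least $(1-\xi/2)\alpha^r/n_R$.

A vector with at most $\xi n_R/2$ non-zeros vanishes on at least $(1-\xi/2)n_R$ of these subtrees. Its error is then at least $(1-\xi/2)^2\alpha^r>(1-\xi)\alpha^r$. Since $n_R\ge m$, the proposition follows. \qed

\end{document}
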